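# The Price of Exact Fault-Tolerance in Federated Learning When Byzantine Agents Know the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Doan showed that, under $2f$-redundancy, two-time-scale local SGD finds the minimizer of the honest agents at the dimension-free rate $O(1/K)$, where $K$ is the number of rounds. Their noise assumption in effect hides unused samples from the Byzantine agents. We show that no protocol keeps this guarantee when the samples are stored in advance, known to the Byzantine agents, and used once each.

Let the honest costs be $L$-smooth with a $\mu$-strongly convex average, let $f$ of the $N$ agents be faulty, and suppose $0<\rho=f/(N-f)<\mu/L<1$. For general unbiased oracles with bounded noise, in dimension polynomial in $K$ and with $N$ logarithmic in $K$, every protocol has worst-case mean-square error at least $K^{-\theta-o(1)}$, where
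$$\theta=\frac{\ln(1-\mu/L)}{\ln(1-\mu/L)+\ln(1-\rho)}<1 .$$
The hard local costs are nonconvex, but arbitrarily slightly so. We also give a protocol, with server computation exponential in $N$, whose exponent tends to $\theta$ as the permitted nonconvexity tends to zero. Thus $\theta$ is the optimal exponent in that limit.

## I. Introduction

A server communicates with $N$ agents, of which $f$ are Byzantine. The other $n=N-f$ agents form the honest set $\mathcal H$. Each $i\in\mathcal H$ has noisy access to the gradient of a cost $q^i:\mathbb R^d\to\mathbb R$.

**Exact fault-tolerance problem:** without knowing $\mathcal H$, find the minimizer $x^\star$ of $q_{\mathcal H}=\frac1n\sum_{i\in\mathcal H}q^i$.

Gupta and Vaidya [2] identified the condition under which this is possible.

**Definition 1 ($2f$-redundancy).** For every $S\subseteq\mathcal H$ with $|S|\ge N-2f$, the function $\sum_{i\in S}q^i$ has the same minimizers as $q_{\mathcal H}$.

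Write $\rho=f/n$ and $\kappa=L/\mu$. For $\rho\le1/(3\kappa)$, Dutta and Doan [1] obtain mean-square error $O(1/K)$, with a constant that depends on neither $d$ nor $N$. Their Byzantine agents may watch the whole network. However, their noise assumption requires each stochastic gradient to be unbiased given the history, which includes the Byzantine messages.

When data are stored on the devices, an observer of the network also sees the samples that have not yet been used. It can then steer the iterate to points where those samples are misleading. We ask how much of the guarantee in [1] can be extended to this adversary.

**Main contribution.** Define
$$\theta(\kappa)=\frac{\ln(1-1/\kappa)}{\ln(1-1/\kappa)+\ln(1-\rho)} .$$
We study strongly convex $q_{\mathcal H}$, general bounded-variance oracles, protocols that use each sample once, and $0<\rho<1/\kappa<1$.

Theorem 1 shows that no protocol has an exponent better than $\theta(\kappa)$ uniformly in $d$ and $N$, provided the local costs may be slightly nonconvex. Theorem 2 gives a computationally inefficient protocol whose exponent approaches $\theta(\kappa)$ as this nonconvexity vanishes, for $N=K^{o(1)}$. At the largest $\rho$ allowed in [1], $\theta(\kappa)$ tends to $3/4$ as $\kappa\to\infty$. As $\rho\uparrow1/\kappa$, it tends to $1/2$.

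The formula has a simple reading. Reaching squared error $\varepsilon$ can require contributions from $m=\ln\varepsilon/\ln(1-1/\kappa)$ agents. A single Byzantine contribution spoils the gradients computed afterwards. About $(1-\rho)^{-m}$ groups must therefore be tried, at $1/\varepsilon$ samples each.

### A. Related work

The comparative elimination filter used in [1] was analyzed for local SGD in [3]. With fresh samples, dimension-free rates and lower bounds appear in [4]–[8], and breakdown points under heterogeneity in [9]. For strongly convex costs in that model, the optimal vanishing stochastic term has order $1/K$. Stored data are treated in [10], [11] by uniform convergence, at a cost that grows with $d$. Blanc and Valiant [12] reduce sample-aware contamination to oblivious contamination, with an overhead that depends on the size of the sample space. To our knowledge, no earlier result shows that knowledge of the samples changes the exponent of exact fault-tolerance.

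The lower bound borrows three ideas:

- An accurate estimate must correlate with the noise in its inputs. This is the fingerprinting argument of privacy and adaptive data analysis [13], [14].
- Among exponentially many directions, one is bad for all samples at once [15], [16].
- An iterate can carry information that the oracle later decodes [17].

The upper bound uses the subset comparisons of [2], multiplicative weights [18], and the geometric median of means [19].

## II. Sample-Aware Agents and Resilient Committee Descent

Before the protocol starts, each honest agent stores $KT$ samples. In each of $K$ rounds, the server sends arbitrary messages. Agent $i$ then makes $T$ calls to an oracle $G^i(x;\Delta)$, at points of its choice and each with its next unused sample, and sends an arbitrary reply. We write $Q=NKT$ for the total number of calls and $\hat x$ for the output.

All parties may randomize, have unlimited memory, and know the parameters of Section III. The server knows who sent each message. The costs are accessible only through the oracles.

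The Byzantine set is fixed with the instance. Its agents are *sample-aware*: their messages may depend on the instance, all stored samples, and the entire past, but not on future coin tosses.

Our protocol is built from *runs*, with parameters $r,\beta,m,n_0$. A run starts at $x_0=0$. At step $t$, the server broadcasts $x_t$, and each agent reports an estimate $g^i_t$ of $\nabla q^i(x_t)$ computed from $n_0$ samples. The point is *accepted* if at least $n$ reports have norm at most $2Lr$. The run ends upon acceptance or at $t=m$. Otherwise the server selects one agent $i_{t+1}$ and sets
$$x_{t+1}=x_t-\beta g_t^{i_{t+1}} .$$
The set $C=\{i_1,\dots,i_t\}$ is the *committee* of the run. Every run is allotted $(m+1)n_0$ rounds, even if it ends early, so the samples assigned to each step are fixed in advance.

**Algorithm 1: Resilient committee descent**

1. Perform $M$ runs, selecting agents uniformly from $[N]$. List their final points.
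2. While the list has more than one entry, split it into halves $X_+,X_-$ and keep the half returned by Algorithm 2.
3. Output the projection of the remaining point onto $\{\|x\|\le R\}$.

**Algorithm 2: Comparison of two halves** (parameters $\delta,p$)

1. On each of two sides, $+$ and $-$, give weight $1$ to every $S\subseteq[N]$ of size $n$. Let $\pi_\pm(C)$ be the fraction of the current weight of side $\pm$ carried by sets $S\supseteq C$.
2. Repeat $M$ times:
   - Perform a run. When the committee is $C$, give agent $i$ the score
   $$z_i=\frac{\pi_+(C\cup\{i\})\,\pi_-(C\cup\{i\})}{\pi_+(C)\,\pi_-(C)} .$$
   Select among the agents with $z_i\ge\delta$, with probabilities proportional to $z_i$. Also end the run as soon as $\min\{\pi_+(C),\pi_-(C)\}<p$.
   - If the final point was accepted, *blame* the side whose half is farther from it. Otherwise blame the side with the larger $\pi_\pm(C)$.
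   - On the blamed side $a$, multiply the weight of each $S$ by $1-\ell(S)/2$, where $\ell(S)=\delta p\,\mathbf 1\{C\subseteq S\}/\pi_a(C)$.
3. Return the half that was blamed less often.

Ties are broken arbitrarily.

## III. Technical Assumptions and Preliminaries

Fix $0<\mu<L$, $0<\eta\le L$, $\sigma,R>0$, and $0<\rho<1/\kappa$.

**Assumption 1.** The stored samples are i.i.d. For every $i\in\mathcal H$ and every fixed $x$,
$$\mathbb E\,G^i(x;\Delta)=\nabla q^i(x),\qquad \mathbb E\|G^i(x;\Delta)-\nabla q^i(x)\|^2\le\sigma^2 .$$

**Assumption 2.** For every $i\in\mathcal H$, $\nabla q^i$ is $L$-Lipschitz and $q^i+\frac\eta2\|\cdot\|^2$ is convex.

**Assumption 3.** The honest costs have $2f$-redundancy, $q_{\mathcal H}$ is $\mu$-strongly convex, and $\|x^\star\|\le R$.

For $\eta=L$, the convexity requirement in Assumption 2 is automatic, and we recover the strongly convex cost class of [1]. Applying redundancy to $\mathcal H\setminus\{i\}$ gives $\nabla q^i(x^\star)=0$ for every honest $i$.

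Unspecified constants may depend on the fixed parameters and on the exponent being proved. They never depend on $d,N,K$, or $T$.

For $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$, put
$$\kappa_\eta=\kappa+\frac\eta\mu(\kappa-1),\qquad \beta=\frac1{\mu\kappa_\eta},\qquad \lambda=\Big(\sqrt{1-1/\kappa_\eta}+\delta\Big)^2,$$
$$r=R\sqrt\varepsilon,\qquad \bar r=\frac{3Lr}{\mu-\rho L}.$$

Once the samples are drawn, a run and a sequence in $\mathcal H^t$ determine the points $x_0,\dots,x_t$ that would result from selecting those agents. Call the sequence *open* if all these points are farther than $r$ from $x^\star$. All lemmas are proved in the Appendix.

**Lemma 1.** *Suppose at most $M'$ runs are performed. For a suitable*
$$n_0=O\big(\varepsilon^{-1}[(m+2)\ln N+\ln(M'/\varepsilon)]\big),$$
*the following hold in every run, except on an event of probability $\varepsilon$ that depends only on the samples.*

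1. *If the committee is honest, then $\|x_t-x^\star\|\le r$ implies acceptance, and acceptance implies $\|x_t-x^\star\|\le\bar r$.*
2. *For $t\le m$, at most $n^t\min\{1,\lambda^t/\varepsilon\}$ sequences in $\mathcal H^t$ are open.*

## IV. Main Results

### A. Lower bound

Fix $\theta>\theta(\kappa)$. Scaling the costs and oracles, we may take $L=1$. Replacing $q(x)$ by $a^2q(x/a)$ and $G(x;\Delta)$ by $aG(x/a;\Delta)$ preserves $\mu,L,\eta$ and multiplies $\sigma$, $R$, and all distances by $a$. It therefore suffices to construct instances with $\sigma=5$ and $R=3$.

We may also decrease $\eta$. Choose $\eta<1$, $\alpha$, and $\theta'$ so that
$$\frac{\mu+\eta}{1-\eta}<\alpha<1,\qquad \frac1{1+\gamma}<\theta'<\min\{\theta,1\},\qquad \gamma=\frac{\ln(1-\rho)}{\ln(1-\alpha)}. \tag{1}$$
Set $w=Q^{-\theta'/2}$, $J=Q^3$, and $D=Q^5$. Throughout this subsection, $N\ge C_0\ln Q$ for a large constant $C_0$, so $Q$ is large as well. Split $[N]$ into a set $E$ of size $f$ and a set $U$ of size $n$.

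**Lemma 2.** *There are sets $A_1,\dots,A_J\subseteq U$, each of size at least $n(\mu+\eta)/(1-\eta)$, such that every $C\subseteq U$ with $(1-\alpha)^{|C|}\ge50w^2$ is disjoint from at least $25w^2J$ of them.*

**The costs.** A point $x$ consists of a scalar $x[0]$ and blocks $x[1],\dots,x[J]\in\mathbb R^D$. We use the Euclidean structure
$$\|x\|^2=x[0]^2+\frac1J\sum_{j=1}^J|x[j]|^2,$$
and write $e$ for the unit vector of the scalar coordinate. A *standard vector* has scalar coordinate $0$ and independent $\mathcal N(0,I/D)$ blocks.

Agent $i$ *knows* block $j$ if $i\in A_j\cup E$. Let $P_i$ be the projection onto $e$ and the blocks known to $i$. Draw a standard vector $c$, and write $y=(x-c)/w$. For $b\in\{0,1\}$, define
$$q^i_b(x)=\frac{1-\eta}2\|P_i(x-c)\|^2-\frac{b\eta w^2}{8}\psi(y),\qquad \psi(y)=y[0]\,(1-\|y\|^2)_+^2 .$$

We check the cost assumptions. The function $\psi$ is $C^1$, and for $t=\|y\|<1$,
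$$\nabla^2\psi=-4(1-t^2)\big(ey^\top+ye^\top+y[0]I\big)+8y[0]\,yy^\top .$$
This matrix has norm at most $12t-4t^3\le8$, so Assumption 2 holds.

We will use the honest sets $U$ and $[N]\setminus B$, where $B\subseteq U$ has size $f$. In both cases, at least $|A_j|$ honest agents know block $j$. Hence $q_{\mathcal H}$ is $\mu$-strongly convex.

All the costs $q^i_0$ are stationary at $c$. All the costs $q^i_1$ are stationary at $c+wte$, where $t$ solves
$$8(1-\eta)t=\eta(1-t^2)(1-5t^2).$$
This equation has a root in $(\eta/10,1/\sqrt5)$. Any sum of at least $N-2f$ honest costs is $(n\mu-f)$-strongly convex, and $n\mu>f$, so $2f$-redundancy holds. Thus Assumption 3 holds whenever $\|c\|\le2$, and
$$x^\star[0]=0\ \text{ if }b=0,\qquad x^\star[0]\ge\eta w/10\ \text{ if }b=1. \tag{2}$$

**An ideal experiment.** The Byzantine agents will follow the protocol using falsified oracle answers. The whole system is then a sequential algorithm. Its $k$-th call is made by a predetermined agent $i_k$, at a point $x_k$ determined by the earlier answers and the coins.

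A call is *near* if $\|y\|<1$. Given a noise vector $\xi$ and a *switch* $\tilde b\in[-2,2]$, the answer to agent $i$ at $x$ is
$$(1-\eta)P_i(x-c)+\xi-\mathbf 1\{\text{near}\}\,(se+s'y). \tag{3}$$
Here $s,s'\in\{\pm1\}$ are independent signs with means
$$\mathbb Es=\frac{\tilde b\eta w}8(1-\|y\|^2)_+^2,\qquad \mathbb Es'=-\frac{\tilde b\eta w}2\,y[0]\,(1-\|y\|^2)_+ .$$
The mean of (3) over the signs is affine in $\tilde b$. It equals $\nabla q^i_b(x)+\xi$ when $\tilde b=b$.

Say that $x$ is *traced to* $\xi$ if, for some block $j$,
$$|\langle x[j],\xi[j]\rangle|>\frac{w}{8Q}\,|x[j]| .$$
If the calls use noise vectors $\xi_1,\dots,\xi_Q$, define the *label* of call $k$ by
$$C_k=\{i_k\}\cup\bigcup\{C_l:\ l<k,\ x_k\text{ is traced to }\xi_l\}. \tag{4}$$
The label records which agents have influenced the call. For a function $F:2^{[N]}\to\{0,1\}$, the experiment $\mathcal I(F)$ draws independent standard vectors $c,\xi_1,\dots,\xi_Q$ and answers call $k$ with switch $F(C_k)$.

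The next lemma says that sample-aware agents control the switch of every call they have influenced.

**Lemma 3.** *Let $\mathcal H$ be one of the honest sets above, and suppose $F(C)=b$ for all $C\subseteq\mathcal H$. There are a random instance with costs $q^i_b$, a sample-aware attack, and a coupling with $\mathcal I(F)$ such that, with probability at least $0.95$:*

- *the instance satisfies Assumptions 1–3, with oracle noise always at most $5$ in norm;*
- *the execution coincides with $\mathcal I(F)$.*

The second ingredient is that near calls cannot be made without broad influence.

**Lemma 4.** *In $\mathcal I(F)$, with probability at least $1-1/Q$, every near call $k$ has the following property: fewer than $25w^2J$ blocks are unknown to all agents in $C_k$.*

**Theorem 1.** *For every $\theta>\theta(\kappa)$, there is a constant $C_0$ such that the following holds whenever $f/(N-f)=\rho$ and $N\ge C_0\ln Q$. For every protocol of Section II, there are an instance of dimension $Q^8+1$ satisfying Assumptions 1–3 and a sample-aware attack for which*
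$$\mathbb E\|\hat x-x^\star\|^2\ge(NKT)^{-\theta}.$$
*The oracle noise in this instance is always at most $\sigma$ in norm.*

*Remark.* Fix $T$ and take $\theta<1$. With $N$ of order $\ln K$, the theorem excludes any $O(1/K)$ bound that is uniform in $d$ and $N$. With $Q$ of order $e^{N/C_0}$, it shows that a dimension-free bound $A(N)/K$ requires $A(N)$ to be exponential in $N$. The instances are strongly convex, so the theorem also covers the PŁ setting of [1]. It does not contradict [1], because the attack violates the conditional unbiasedness assumed there.

*Proof.* Choose $B$ uniformly among the subsets of $U$ of size $f$, and consider two cases.

| Case | Byzantine set | Costs | $F(C)=1$ exactly when |
|---|---|---|---|
| 0 | $E$ | $q^i_0$ | $C\cap E\ne\emptyset$ |
| 1 | $B$ | $q^i_1$ | $C\cap E\ne\emptyset$ or $C\cap B=\emptyset$ |

Both satisfy the hypothesis of Lemma 3. Let $\mathbb P_0,\mathbb P_1$ be the laws of the two ideal experiments, including $B$.

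Call $k$ *informative* if it is near and $C_k\cap(E\cup B)=\emptyset$. Only at informative calls do the signs have different conditional laws in the two cases.

On the event of Lemma 4, a near call with $C_k\subseteq U$ satisfies $(1-\alpha)^{|C_k|}<50w^2$, by Lemma 2. Under $\mathbb P_0$, the set $B$ is independent of the execution. It therefore avoids such a label with probability at most
$$(1-\rho)^{|C_k|}\le(50w^2)^\gamma .$$
The expected number of informative calls under $\mathbb P_0$ is thus at most $Q(50w^2)^\gamma+1$.

Condition on $B$, $c$, the noise vectors, and the protocol's coins. The execution is then a function of the signs alone. At an informative call, the two signs are fair under $\mathbb P_0$ and have means of magnitude at most $w/2$ under $\mathbb P_1$. The divergence of a fair sign from a sign of mean $u$ is $-\frac12\ln(1-u^2)$, which is at most $u^2$ for $|u|\le1/2$. By the chain rule and (1),
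$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le w^2\big(Q(50w^2)^\gamma+1\big)\longrightarrow0\qquad(Q\to\infty).$$

By Pinsker's inequality, the total variation distance is at most $0.1$ for large $Q$. Consider the event $\hat x[0]>\eta w/20$. By (2), in one of the two ideal experiments the error is at least $\eta w/20$ with probability at least $0.45$.

Lemma 3 and averaging over the instance now give a fixed admissible instance on which this probability is at least $0.4$. Its mean-square error is at least $\eta^2Q^{-\theta'}/1000$. Since $\theta'<\theta$, this exceeds $Q^{-\theta}$ for large $Q$, also after the initial rescaling. ∎

### B. Upper bound

Suppose first that $\rho\kappa_\eta<1$. Take $\delta$ small enough that $\nu:=1-\rho-2\delta>\lambda$, and put $\gamma_\delta=\ln\nu/\ln\lambda$. Then $1/(1+\gamma_\delta)\to\theta(\kappa_\eta)$ as $\delta\to0$.

Summing geometric series on either side of $t=\ln\varepsilon/\ln\lambda$ gives
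$$\Sigma:=\sum_{t\ge0}\nu^{-t}\min\{1,\lambda^t/\varepsilon\}=O(\varepsilon^{-\gamma_\delta}).$$
Let $m$ be the least integer with $(\lambda/\nu)^m\le\varepsilon/32$. For a large constant $C_1$, set
$$p=\frac1{32\Sigma},\qquad M=\big\lceil C_1(N+\ln(1/\varepsilon))\,\varepsilon^{-\gamma_\delta}\big\rceil .$$

**Lemma 5.** *Fix samples for which Lemma 1 holds. Conditionally on any earlier history, Algorithm 2 returns with probability at least $1-\varepsilon$ a half $X$ satisfying*
$$\operatorname{dist}(x^\star,X)\le\operatorname{dist}(x^\star,X_+\cup X_-)+2\bar r .$$

**Theorem 2.** *Let Assumptions 1–3 hold. In each of the following cases, there is a protocol satisfying*
$$\mathbb E\|\hat x-x^\star\|^2=O(N^2K^{-\theta})$$
*in every dimension and against every sample-aware attack.*

1. *$\rho\kappa_\eta<1$ and $0<\theta<\theta(\kappa_\eta)$.*
2. *$\eta$ is arbitrary and $0<\theta<1/(1+\bar\gamma)$, where*
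$$\bar\gamma=\frac{\ln\frac{1-\rho}{1+\rho}}{\ln\big(1-(1/\kappa-\rho)^2\big)} .$$

*Remark.* Fix $T$ and $\rho$, and let $N/\ln K\to\infty$ with $N=K^{o(1)}$. For small $\eta>0$, Theorems 1 and 2 place the minimax error over all dimensions between
$$K^{-\theta(\kappa)-o(1)}\qquad\text{and}\qquad K^{-\theta(\kappa_\eta)+o(1)} .$$
The exponents meet as $\eta\downarrow0$. Part 2 shows that the full strongly convex class of [1] still admits a polynomial dimension-free rate.

*Proof.* For part 1, use Algorithm 1. It performs at most $M'=M(1+\lceil\log_2M\rceil)$ runs. Condition on samples for which Lemma 1 holds.

Let $t_1=\lceil\ln(\varepsilon/2)/\ln\lambda\rceil$, so $t_1\le m$. A uniformly selected sequence of length $t_1$ is honest and not open with probability at least
$$\tfrac12(n/N)^{t_1}\ge\tfrac12\nu^{t_1}=\Omega(\varepsilon^{\gamma_\delta}).$$
A run that follows such a sequence accepts a point within $\bar r$ of $x^\star$. Hence the initial list contains such a point, except with probability $\varepsilon$.

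By Lemma 5, the final error is at most $(1+2\lceil\log_2M\rceil)\bar r$, except with total probability $\varepsilon(2+\lceil\log_2M\rceil)$. The error never exceeds $2R$. The mean-square error is therefore $O(\varepsilon\ln^2M)$.

The number of rounds is at most
$$M'(m+1)n_0\le C_2N^2\varepsilon^{-1-\gamma_\delta-\delta}.$$
Choose $\delta$ so that $1/(1+\gamma_\delta+\delta)>\theta$, and choose $\varepsilon$ to make the right side equal to $K$. If this gives $\varepsilon>1/2$, output $0$ instead. In both cases the claimed bound follows.

For part 2, the average cost of any $S\subseteq\mathcal H$ of size $N-2f$ is $(\mu-\rho L)$-strongly convex. Define $\beta$ and $\lambda$ using this modulus and $\eta=L$, so that
$$\lambda=\Big(\sqrt{1-(1/\kappa-\rho)^2}+\delta\Big)^2 .$$
The proof of Lemma 1(2) applies to every such $S$. Take $m=\lceil\ln(\varepsilon/2)/\ln\lambda\rceil$ and perform
$$M=\Big\lceil2\big(N+\ln(1/\varepsilon)\big)\Big(\frac{1+\rho}{1-\rho}\Big)^m\Big\rceil$$
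runs with uniform selection. Each selected sequence lies in $S$ and is not open with probability at least $\frac12\big(\frac{1-\rho}{1+\rho}\big)^m$. By a union bound, except with probability $\varepsilon$, every such $S$ contains the committee of an accepted run.

Find a set $H'$ of size $n$ such that the accepted points with committees inside $H'$ are pairwise within $2\bar r$. The set $\mathcal H$ qualifies. Output any of these points, projected onto the ball, or $0$ if there is none.

Since $|H'\cap\mathcal H|\ge N-2f$, one of these points has an honest committee. The output is therefore within $3\bar r$ of $x^\star$. Counting rounds as before and taking $\delta$ small completes the proof. ∎

## V. Conclusion

The dimension-free $O(1/K)$ guarantee under $2f$-redundancy depends on hiding unused samples from the Byzantine agents. Without this protection, the optimal exponent for single-pass protocols is $\theta(\kappa)$ in the limit of vanishing local nonconvexity, when $\ln K\ll N\le K^{o(1)}$.

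Several cases remain open. For fixed $\eta>0$, our two exponents differ. The lower bound does not cover exactly convex local costs or reuse of samples. Its oracle is discontinuous, so it also does not cover oracles that are gradients of smooth sample losses.

## References

[1] A. Dutta and T. T. Doan, "Resilient two-time-scale local stochastic gradient descent for Byzantine federated learning," arXiv:2409.03092, 2024.

[2] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," *PODC*, 2020.

[3] N. Gupta, T. T. Doan, and N. Vaidya, "Byzantine fault-tolerance in federated local SGD under 2f-redundancy," arXiv:2108.11769, 2021.

[4] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," *NeurIPS*, 2018.

[5] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," *ICML*, 2021.

[6] S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot, "On the relevance of Byzantine robust optimization against data poisoning," arXiv:2405.00491, 2024.

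[7] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[8] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[9] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[10] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[11] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[12] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," *STOC*, 2025.

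[13] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

[14] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

[15] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[16] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[17] M. Schliserman, U. Sherman, and T. Koren, "The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization," arXiv:2401.12058, 2024.

[18] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

[19] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

## Appendix: Proofs of Lemmas 1–5

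### Proof of Lemma 1

We use the following result of [19]. For i.i.d. Euclidean vectors with $\mathbb E\|X-\mathbb EX\|^2\le\sigma^2$, the geometric median of means estimates $\mathbb EX$ within $\zeta$, with probability at least $1-u$, from $O((1+\sigma^2/\zeta^2)\ln(2/u))$ samples. The constant is absolute.

Take $\zeta=\delta Lr$. Fix a run, a sequence in $\mathcal H^t$, and an honest agent. The point $x_t$ depends only on samples assigned to earlier steps, so it is independent of the samples used at step $t$. There are at most $M'N^{m+2}$ such triples. By a union bound, all the corresponding estimates have error at most $\zeta$, except with probability $\varepsilon$. We work on this event.

Write $v=x_t-x^\star$ and $g_i=\nabla q^i(x_t)$, so that $\|g_i\|\le L\|v\|$. If $\|v\|\le r$, all honest reports have norm at most $2Lr$, and the point is accepted. Conversely, acceptance gives at least $n-f$ honest agents with $\|g_i\|\le3Lr$. Then
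$$n\mu\|v\|\le\Big\|\sum_{i\in\mathcal H}g_i\Big\|\le3nLr+fL\|v\|,$$
so $\|v\|\le\bar r$. This proves part 1.

Cocoercivity of the gradient of $q^i+\frac\eta2\|\cdot\|^2$ gives
$$\|g_i\|^2\le(L-\eta)\langle g_i,v\rangle+\eta L\|v\|^2 .$$
Using $\beta\le1/L$ and strong convexity,
$$\frac1n\sum_{i\in\mathcal H}\|v-\beta g_i\|^2\le(1-2\beta\mu+\beta^2\mu^2\kappa_\eta)\|v\|^2=(1-1/\kappa_\eta)\|v\|^2 .$$
If $\|v\|>r$, the estimation error changes each step by at most $\delta\|v\|$. By Minkowski's inequality, the mean squared distance after one step is then at most $\lambda\|v\|^2$.

By induction, the sum of $\|x_t-x^\star\|^2$ over open sequences is at most $n^t\lambda^tR^2$. Every term exceeds $r^2=\varepsilon R^2$, which proves part 2. ∎

### Proof of Lemma 2

Put each element of $U$ in each $A_j$ independently with probability $\alpha$. By Hoeffding's inequality and $N\ge C_0\ln Q$, a given $A_j$ is too small with probability at most $Q^{-4}$.

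A set $C$ as in the statement is disjoint from each $A_j$ independently, with probability at least $50w^2$. By Chernoff's bound, it is disjoint from fewer than $25w^2J$ of them with probability at most $e^{-6w^2J}\le e^{-6Q^2}$.

The total failure probability is at most $Q^{-1}+2^Ne^{-6Q^2}<1$. ∎

### Proof of Lemma 3

**The oracle.** The instance includes a table of independent standard vectors $W(C,v,u)$. It is indexed by a set $C\subseteq[N]$, a *key* $v\in\{0,\dots,5\cdot2^Q\}$, and $u\in[100Q^2]$.

A sample consists of the following independent parts:

- a uniformly random function $h$ from keys to $\{\pm1\}$;
- a uniform index $u\in[100Q^2]$;
- a fair sign $\chi$;
- two uniform variables, used to generate $s$ and $s'$.

On input $(i,x)$, the oracle finds all table entries to which $x$ is traced. Let $C$ be the union of $\{i\}$ and their first indices. Let $v$ be their largest key, or $0$ if there are none. The oracle returns (3) with
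$$\xi=\chi W(C,v,u),\qquad \tilde b=b+h(v)\,(F(C)-b).$$

For a fixed instance and fixed $(i,x)$, both $C$ and $v$ are fixed. Therefore $\mathbb E\xi=0$ and $\mathbb E\tilde b=b$, and the oracle is unbiased.

The table has $e^{O(Q)}$ blocks. By Gaussian norm concentration, all of them, and all blocks of $c$, have norm at most $2$ with probability $1-e^{O(Q)-\Omega(D)}$. In that case the noise has norm at most $2+2+1=5$, where the last term bounds the gradient of the $\psi$ term in the cost. The instance is then admissible.

**The attack.** The Byzantine agents read the stored samples. They choose the least key $v^\ast\ge1$ such that $h(v^\ast)=1$ in every honest sample. Such a key exists except with probability at most
$$(1-2^{-Q})^{5\cdot2^Q}\le e^{-5}.$$
They answer their own calls by the rule above, using independent samples of their own, but with key $v^\ast$ and switch $F(C)$.

**The coupling.** The indices $u_1,\dots,u_Q$ of the calls are distinct except with probability $1/200$. Condition on all functions $h$, indices $u_k$, and signs $\chi_k$, assuming that the indices are distinct and $v^\ast$ exists.

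Define an auxiliary execution with labels given by (4). Call $k$ uses switch $F(C_k)$ and noise $\xi_k=\chi_kW(C_k,v_k,u_k)$, where
$$v_k=0\ \text{ if }C_k\subseteq\mathcal H,\qquad v_k=v^\ast\ \text{ otherwise}.$$
Each call reads a previously unread entry, at a location determined by the past. Hence the $\xi_k$ are independent standard vectors, independent of $c$, the coins, and the uniform variables. The auxiliary execution has the law of $\mathcal I(F)$.

Given the past, the unread entries remain standard. The probability that some $x_k$ is traced to an entry not read before call $k$ is therefore at most
$$e^{O(Q)}\exp\Big(-\frac{Dw^2}{128Q^2}\Big)=o(1).$$

Outside this event, the real and auxiliary executions agree, by induction on $k$. Indeed, the oracle computes $C=C_k$ and uses key $v_k$. If $C_k\subseteq\mathcal H$, its switch is $b=F(C_k)$. Otherwise the key is $v^\ast$, and the switch is again $F(C_k)$, either because $h(v^\ast)=1$ or because the caller is Byzantine.

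The total failure probability is at most $e^{-5}+1/200+o(1)<0.05$. ∎

### Proof of Lemma 4

Block $j$ of answer $l$ equals $a_{lj}(x_l[j]-c[j])+\xi_l[j]$, where
$$a_{lj}=(1-\eta)\mathbf 1\{i_l\text{ knows }j\}-\mathbf 1\{l\text{ is near}\}\,s'_l/w,\qquad |a_{lj}|\le2/w .$$

Fix the protocol's coins. A *pattern* specifies the near indicator and the two signs of every call, so there are $8^Q$ patterns. For a fixed pattern, run the protocol with these values substituted into (3). The coefficients $a_{lj}$ are then deterministic, and $x_k$ is a function of the vectors
$$\xi_l[j]-a_{lj}c[j],\qquad l<k,\ j\le J.$$
The Gaussian vector
$$V_{kj}=c[j]+\sum_{l<k}a_{lj}\xi_l[j]$$
is uncorrelated with all of them, hence independent of $x_k$. Its covariance is a multiple of the identity, with factor at most $4Q/(w^2D)$.

Take a union bound over patterns, calls, and blocks. The actual execution agrees with the substituted one for its own pattern. Therefore
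$$|\langle x_k[j],V_{kj}\rangle|\le\tfrac14|x_k[j]|\qquad\text{for all }k,j, \tag{5}$$
except with probability $2\cdot8^QQJ\exp(-Dw^2/(128Q))$. Also, $|c[j]|\ge0.9$ for all $j$, except with probability $Je^{-\Omega(D)}$. These probabilities sum to less than $1/Q$. We work outside both events.

Let call $k$ be near. Say that it *hits* block $j$ if $|x_k[j]-c[j]|\le0.2$. Since $\|x_k-c\|<w$, fewer than $25w^2J$ blocks are not hit.

For a hit block, $|x_k[j]|\ge0.7$ and $\langle x_k[j],c[j]\rangle\ge\frac12|x_k[j]|$. By (5),
$$\sum_{l<k}|a_{lj}|\,|\langle x_k[j],\xi_l[j]\rangle|\ge\tfrac14|x_k[j]| .$$
Thus $x_k$ is traced to some $\xi_l$ with $l<k$ and $a_{lj}\ne0$.

We finish by induction on $k$. If any such call $l$ is near, then $C_k\supseteq C_l$, and the claim follows from the induction hypothesis. Otherwise, every hit block is known to the corresponding agent $i_l$, who belongs to $C_k$. ∎

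### Proof of Lemma 5

Draw one set from each side independently, according to the weights and conditioned on containing $C$. Then $\sum_iz_i$ is the expected size of their intersection, so it is at least $N-2f$. Discarding the scores below $\delta$ leaves a total of at least $N-2f-\delta N\ge n\nu$.

The scores telescope along a run. Hence a given sequence of length $t$, with committee $C$, is selected with probability at most
$$\pi_+(C)\,\pi_-(C)\,(n\nu)^{-t}. \tag{6}$$
Each selection multiplies each of $\pi_+$ and $\pi_-$ by at least $\delta$. Both are therefore at least $\delta p$ when the run ends, and $0\le\ell\le1$. Each time a side is blamed, its total weight is multiplied by exactly $1-\delta p/2$.

If the distances from $x^\star$ to the two halves differ by at most $2\bar r$, either output is correct. Otherwise, by symmetry, assume that $X_+$ is closer by more than $2\bar r$.

In each run, charge $\ell(\mathcal H)$ if side $+$ is blamed, and $0$ otherwise. A nonzero charge requires an honest committee. By Lemma 1, a point accepted with an honest committee is strictly closer to $X_+$. A charged run therefore ends without acceptance, so its sequence is open. Moreover, either $\pi_-(C)<p$ or $t=m$.

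By (6) and Lemma 1, the expected charge of a run, given the past, is at most
$$\delta p\Big(p\Sigma+\frac{(\lambda/\nu)^m}{\varepsilon}\Big)\le\frac{\delta p}{16}.$$
Chernoff's bound for adapted variables in $[0,1]$ shows that the total charge is at most $M\delta p/8$, except with probability $e^{-M\delta p/48}$. For large $C_1$, this probability is at most $\varepsilon$, and also $N\le M\delta p/8$.

Suppose side $+$ is blamed $M_+$ times. We compare the weight of $\mathcal H$ with the total weight of that side. Since $1-\ell/2\ge2^{-\ell}$ on $[0,1]$,
$$2^{-M\delta p/8}\le2^Ne^{-M_+\delta p/2}.$$
It follows that $M_+\le(M\ln2)/2<M/2$, so Algorithm 2 returns $X_+$. ∎
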